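\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\rank}{rank}

\title{Prediction Alignment for LoRA:\\ A Short Proof from the Normal Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How closely LoRA can reproduce the predictions of full fine-tuning depends on its initialization. For linearized models with Kronecker-factored curvature, Zheng and Proutiere computed the prediction gap of every rank-$r$ initialization, and showed that it is minimized by sharing the top $2r$ singular directions of a whitened gradient between the two adapters. Their proof constructs the orthogonal projector associated with LoRA. We give a shorter proof that follows a single matrix, the whitened difference between the two trained weights. The normal equations determine this matrix in one line, and a count of linear equations bounds its singular values. We obtain the full theorem, including singular curvature factors and rank-deficient adapters. The proof needs no decomposition of the Jacobian, no tensor products of subspaces, no tangent-space projection formula and no low-rank approximation theorem.
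\end{abstract}

\section{Introduction}

LoRA \cite{hu} adapts a pretrained weight matrix by training two thin factors, whose initial values determine the directions in which the weights can first move. Zheng and Proutiere \cite{zp} proposed to choose these values so that LoRA and full fine-tuning end with nearly the same outputs, and called this the \emph{prediction alignment problem}. Their main theorem solves it in the Neural Tangent Kernel (NTK) regime under a Kronecker factorization of the curvature, and is the basis of their CG-LoRA algorithm. Its proof describes the whole space of predictions that LoRA can reach, although the statement concerns only one point of that space. This raises a question: {\it Can the theorem be read directly from the fact that training has stopped?}

We show that it can. Let $F$ be the whitened gradient, let $a$ and $b$ be the whitened initial adapters, and let $E$ be the whitened difference between the two trained weights. The prediction gap is $\|E\|_F$, and the vanishing of the training gradients gives
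\[
E=F+bK+Na^\top,\qquad b^\top E=0,\qquad Ea=0
\]
for some matrices $K$ and $N$. We never need to solve for $K$ and $N$. Our contributions are the following.

(a) We derive from these relations the main theorem of \cite{zp} (Theorem 4.5 there, with its complete version, Theorem B.3), under the same hypotheses. It is restated as Theorem~\ref{thm:main}, and Appendix~\ref{app:proofs} contains the entire proof. The deepest fact used is the existence of the singular value decomposition (SVD).

(b) We show that the same proof gives the gap formula and the lower bound for the cross-entropy loss, which are obtained in \cite{zp} by a second projector computation.

{\bf Notation.} We write $\vect$ for column stacking and $\otimes$ for the Kronecker product, so that $\vect(LMR)=(R^\top\otimes L)\vect(M)$. The orthogonal projector onto the column space of $M$ is $\Pi_M$. The singular values of $M$ are $s_1(M)\ge s_2(M)\ge\cdots$, with $s_i(M)=0$ for $i>\rank(M)$. The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The invertible $r\times r$ matrices form $\mathbb{GL}_r$, and $[r]=\{1,\dots,r\}$.

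\section{Related work}

\paragraph{Initialization of LoRA.}
The idea of sharing $2r$ singular directions between the adapters appears in LoRA-GA \cite[Theorem 3.1]{ga}, where the goal is to match the first gradient step. Bogachev et al.\ \cite{bog} reach it by maximizing the projection of the gradient onto a tangent space of the fixed-rank manifold. Both works use the unwhitened gradient. The function-space problem and the theorem proved here are due to \cite{zp}. Among later works, Liu and Ghezelbash \cite{lg} study the strength of whitening empirically. Ye et al.\ \cite[Theorem 1]{ye} and Wen et al.\ \cite[Theorem 3.2]{wen} minimize a positive definite Kronecker-factored quadratic over updates of rank $r$, by whitening and applying the Eckart--Young--Mirsky theorem \cite{ey,mirsky}. We know of no proof of the alignment theorem other than the original one. Appendix~\ref{app:compare} compares ours with it, and with the shortest proof that we can assemble from the literature.

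\paragraph{Matrix equations and singular values.}
Our two elementary devices are classical. Eliminating the unknowns of $bK+Na^\top$ by a projector on each side underlies the solvability criterion of Baksalary and Kala \cite{bk}, and Stewart \cite{stewart} treats the associated least-squares problem. For full-rank factors, this problem is the projection onto a tangent space, which Koch and Lubich \cite{kl} compute from orthogonality conditions. Takeda et al.\ \cite[Proposition 2]{takeda} give a proof in the setting of LoRA. Our count of equations is the dimension argument behind the inequalities of Weyl \cite{weyl} and the interlacing of singular values \cite{thompson}. What we add is the observation that both devices apply directly to the trained weights, which makes the intermediate constructions unnecessary.

\section{Model and objective}

We work in the setting of \cite{zp}. A layer has pretrained weights $W_0\in\R^{\dout\times\din}$. The vector $f(W;X)$ stacks the model outputs on the training inputs, $Y$ stacks the targets, and $Z=Y-f(W_0;X)$. Let $J$ be the Jacobian of $f(W;X)$ with respect to $\vect(W)$ at $W_0$. In the NTK regime an update $M$ changes the outputs by $J\vect(M)$, so its squared loss is
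\[
\mathcal L(M)=\tfrac12\|J\vect(M)-Z\|_2^2 .
\]
We write $\nabla\in\R^{\dout\times\din}$ for the gradient of $\mathcal L$ at $M=0$, which is the loss gradient of the pretrained model.

\subsection{Full and low-rank fine-tuning}

Full fine-tuning returns a minimizer $\Delta W^\star$ of $\mathcal L$ over all matrices. LoRA, with scale $\eta>0$ and initialization $A_0\in\R^{r\times\din}$, $B_0\in\R^{\dout\times r}$, returns
\[
\Delta W_r=\eta(B_0\Delta A^\star+\Delta B^\star A_0),\qquad
(\Delta A^\star,\Delta B^\star)\in\arg\min_{\Delta A,\Delta B}\ \mathcal L\big(\eta(B_0\Delta A+\Delta BA_0)\big).
\]
These are linear least-squares problems, so minimizers exist. Their design matrices are $J$ and $\eta J_r$, where $J_r=J\,(I_{\din}\otimes B_0\quad A_0^\top\otimes I_{\dout})$. Minimum-norm solutions are used in \cite{zp}, but any minimizers will do.

\subsection{Objective: the prediction gap}

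A least-squares fit is the orthogonal projection of the target onto the column space of the design matrix. The distance between the two trained predictions is therefore
\begin{equation}\label{eq:gap}
\varepsilon(A_0,B_0):=\|(\Pi_J-\Pi_{J_r})Z\|_2=\|J\vect(\Delta W_r-\Delta W^\star)\|_2 .
\end{equation}
The prediction alignment problem is to minimize $\varepsilon(A_0,B_0)$.

\section{Solving the Alignment Problem from the Normal Equations}

This section states the results for the squared loss. They are proved in Appendix~\ref{app:proofs}, and Appendix~\ref{app:ce} covers the cross-entropy loss.

\subsection{K-FAC and the whitened gradient}

The only hypothesis is that the K-FAC factorization \cite{mg} is exact.

\begin{assumption}\label{as:kfac}
$J^\top J=S\otimes T$ for symmetric positive semidefinite $S\in\R^{\din\times\din}$ and $T\in\R^{\dout\times\dout}$.
\end{assumption}

This covers each choice of $S$ and $T$ in \cite{zp}, with or without weight sharing.

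\begin{definition}\label{def:white}
Let $S=U_SD_SU_S^\top$ and $T=U_TD_TU_T^\top$ be thin SVDs, of ranks $r_S$ and $r_T$. Put $\sigma=D_S^{1/2}U_S^\top$ and $\tau=D_T^{1/2}U_T^\top$. These matrices have full row rank, with $S=\sigma^\top\sigma$ and $T=\tau^\top\tau$. The \emph{whitened gradient} and the \emph{whitened adapters} are
\[
F=D_T^{-1/2}U_T^\top\,\nabla\,U_SD_S^{-1/2}\in\R^{r_T\times r_S},\qquad
a=\sigma A_0^\top\in\R^{r_S\times r},\qquad b=\tau B_0\in\R^{r_T\times r}.
\]
\end{definition}

Let $\rho=\rank(F)$, and fix an SVD $F=\sum_{i\le\rho}s_i(F)u_iv_i^\top$, with $(u_i)$ and $(v_i)$ completed to orthonormal bases. The matrices $U_{F,\mathcal J}$ and $V_{F,\mathcal I}$ have columns $(u_j)_{j\in\mathcal J}$ and $(v_i)_{i\in\mathcal I}$.

\subsection{The whitened error and optimal initialization}

The next proposition records the normal equations of the two problems in whitened coordinates.

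\begin{proposition}\label{prop:normal}
Under Assumption~\ref{as:kfac}, the \emph{whitened error} $E=\tau(\Delta W_r-\Delta W^\star)\sigma^\top$ satisfies $\|E\|_F=\varepsilon(A_0,B_0)$. Moreover, for some $K\in\R^{r\times r_S}$ and $N\in\R^{r_T\times r}$,
\begin{gather}
E=F+bK+Na^\top,\label{eq:form}\\
b^\top E=0,\qquad Ea=0.\label{eq:stat}
\end{gather}
\end{proposition}

Projecting away from $b$ on the left and from $a$ on the right leaves $E$ unchanged and removes the two unknown terms. Also, $E$ and $F$ agree on every vector that satisfies the $2r$ equations $Kx=0$, $a^\top x=0$. These two observations give the theorem.

\begin{theorem}[Zheng and Proutiere \cite{zp}]\label{thm:main}
Let Assumption~\ref{as:kfac} hold.

(i) For every $(A_0,B_0)$,
\begin{equation}\label{eq:main}
\varepsilon(A_0,B_0)=\|(I-\Pi_b)F(I-\Pi_a)\|_F\ \ge\ \Big(\sum_{i>2r}s_i^2(F)\Big)^{1/2}.
\end{equation}

(ii) Suppose $r\le\rho$. Take index sets $\mathcal I,\mathcal J$ of size $r$, matrices $Q_A,Q_B\in\mathbb{GL}_r$, and
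\[
A_0^\top=U_SD_S^{-1/2}V_{F,\mathcal I}Q_A,\qquad B_0=U_TD_T^{-1/2}U_{F,\mathcal J}Q_B .
\]
Then $\varepsilon(A_0,B_0)^2=\sum_{i\notin\mathcal I\cup\mathcal J}s_i^2(F)$. If $\mathcal I\cup\mathcal J=[\min(\rho,2r)]$, this initialization minimizes $\varepsilon$.

(iii) Suppose $r>\rho$. Take $Q_A,Q_B\in\mathbb{GL}_\rho$, arbitrary blocks $W_1,W_2$ with $r-\rho$ columns, and
\[
A_0^\top=\big(U_SD_S^{-1/2}V_{F,[\rho]}Q_A\quad W_1\big),\qquad
B_0=\big(U_TD_T^{-1/2}U_{F,[\rho]}Q_B\quad W_2\big).
\]
Then $\varepsilon(A_0,B_0)=0$, so this initialization minimizes $\varepsilon$.
\end{theorem}

\begin{remark}
Within the NTK regime, the lower bound does not rely on dropping the second-order term $\Delta B\Delta A$ from the LoRA update. If $\Delta W_r$ is replaced by any $\eta(BA-B_0A_0)$ with $A\in\R^{r\times\din}$ and $B\in\R^{\dout\times r}$, then $Ex=Fx$ whenever $A\sigma^\top x=A_0\sigma^\top x=0$. These are again $2r$ equations, and the proof of the bound applies unchanged.
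\end{remark}

\section{Conclusion}

The prediction alignment theorem follows from the normal equations, one multiplication by projectors and one count of equations. The Kronecker assumption serves only to express the gap and the normal equations in terms of one matrix. Like the original result, ours concerns a linearized model whose curvature factorizes exactly. It would be useful to know how stable the relations \eqref{eq:form}--\eqref{eq:stat} are when the factorization is only approximate.

\appendix

\section{Proofs for the squared loss}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:normal}}

\begin{proof}
Assumption~\ref{as:kfac} says that $J^\top J\vect(M)=\vect(TMS)$. Hence $\|J\vect(M)\|_2^2=\operatorname{tr}(M^\top TMS)=\|\tau M\sigma^\top\|_F^2$, and \eqref{eq:gap} gives $\varepsilon(A_0,B_0)=\|E\|_F$. Also, the gradient of $\mathcal L$ at $M$ is $\nabla+TMS$.

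This gradient vanishes at $\Delta W^\star$, so $\nabla=-T\Delta W^\star S$ and $F=-\tau\Delta W^\star\sigma^\top$. Therefore
\[
E=F+\tau\Delta W_r\sigma^\top=F+b\,(\eta\Delta A^\star\sigma^\top)+(\eta\tau\Delta B^\star)\,a^\top ,
\]
which is \eqref{eq:form}.

At $\Delta W_r$ the gradient is $g=T(\Delta W_r-\Delta W^\star)S=\tau^\top E\sigma$. Stationarity in $\Delta A$ and in $\Delta B$ gives
\[
0=B_0^\top g=(b^\top E)\,\sigma,\qquad 0=gA_0^\top=\tau^\top(Ea).
\]
Since $\sigma$ and $\tau$ have full row rank, \eqref{eq:stat} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{The identity in (i).} By \eqref{eq:stat} and then \eqref{eq:form},
\begin{equation}\label{eq:sandwich}
E=(I-\Pi_b)E(I-\Pi_a)=(I-\Pi_b)F(I-\Pi_a).
\end{equation}

\emph{The bound in (i).} Let $1\le k\le\rho-2r$. Require $x\in\operatorname{span}(v_1,\dots,v_{2r+k})$ to satisfy $Kx=0$ and $a^\top x=0$, and to be orthogonal to the first $k-1$ right singular vectors of $E$. These are $2r+k-1$ homogeneous linear equations in $2r+k$ unknowns, so some unit vector $x$ satisfies them. By \eqref{eq:form} we have $Fx=Ex$, and so
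\[
s_{2r+k}(F)\le\|Fx\|_2=\|Ex\|_2\le s_k(E).
\]
The two inequalities follow by expanding $x$ in the right singular vectors of $F$ and of $E$, respectively. Squaring and summing over $k$ gives $\sum_{i>2r}s_i^2(F)\le\|E\|_F^2$. (If $\rho\le2r$, the left side is zero.)

\emph{Part (ii).} Here $a=V_{F,\mathcal I}Q_A$ and $b=U_{F,\mathcal J}Q_B$. Thus \eqref{eq:sandwich} deletes the terms indexed by $\mathcal I\cup\mathcal J$ from the SVD of $F$, leaving $E=\sum_{i\in[\rho]\setminus(\mathcal I\cup\mathcal J)}s_i(F)u_iv_i^\top$. This has the stated norm, which meets the bound in (i) when $\mathcal I\cup\mathcal J=[\min(\rho,2r)]$.

\emph{Part (iii).} The column space of $b$ contains $u_1,\dots,u_\rho$. Hence $(I-\Pi_b)F=0$, and $E=0$ by \eqref{eq:sandwich}.
\end{proof}

\section{Comparison with previous proofs}\label{app:compare}

\paragraph{The original proof.}
The argument of \cite[Appendix B]{zp} has four stages before the substitution that gives (ii) and (iii).
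\begin{enumerate}
\item An SVD of $J$ and a pseudo-inverse identity reduce $\Pi_J-\Pi_{J_r}$ to an auxiliary projector (Lemma B.1).
\item This SVD is chosen in Kronecker form. The LoRA space is written as a sum of two tensor products of subspaces, and its complement is computed as an intersection (Lemma B.2).
\item The resulting Kronecker product of projectors is applied to $Z$ and converted to matrix form.
\item The result is written as $F$ minus a matrix of rank at most $2r$, and the Eckart--Young--Mirsky theorem is invoked.
\end{enumerate}
The first three stages are replaced here by the normal equations and the single line \eqref{eq:sandwich}. The theorem cited in the fourth is replaced by a count of equations, given in full.

\paragraph{A proof assembled from other work.}
One can also complete the square and whiten as in \cite{wen,ye}, check that whitening maps the LoRA updates \emph{onto} the space $\{bK+Na^\top\}$, apply the projection formula for that space \cite{kl,takeda}, and finish with Eckart--Young--Mirsky as in \cite{zp}. This route rests on two auxiliary theorems, each with its own proof. The cited statements also take $S,T$ invertible and $a,b$ of full column rank, so they must be extended to reach the full theorem.

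Our proof uses only \emph{necessary} conditions at a minimizer that is already known to exist. We therefore need not propose a projection, show that LoRA can reach it, or verify that it is closest, and the ranks of $a$ and $b$ play no role. Likewise, \eqref{eq:form} displays the $2r$ equations on whose solutions $E$ and $F$ agree, so no general theorem about low-rank matrices is required. Table~\ref{tab:compare} lists the differences.

\begin{table}[h]
\centering\small
\caption{Ingredients of the three proofs.}\label{tab:compare}
\vspace{0.5em}
\begin{tabular}{lccc}
\toprule
& Original \cite{zp} & Assembled & Appendix~\ref{app:proofs}\\
\midrule
SVD of $J$ and pseudo-inverse identities & yes & no & no\\
Tensor products of subspaces & yes & no & no\\
Projector onto the LoRA space & derived & cited & not needed\\
Eckart--Young--Mirsky theorem & cited & cited & one count instead\\
Singular $S,T$ and rank-deficient $a,b$ & covered & needs extension & covered\\
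\bottomrule
\end{tabular}
\end{table}

\section{Cross-entropy loss}\label{app:ce}

This appendix is not needed for Theorem~\ref{thm:main}. For classification, \cite[Appendix E]{zp} replaces the loss by its quadratic expansion in the logits. Up to a constant, this is
\[
\mathcal L(M)=\gamma^\top J\vect(M)+\tfrac12\vect(M)^\top J^\top\Lambda J\vect(M),\qquad \Lambda\succ0,
\]
where $\gamma$ and $\Lambda$ are the gradient and Hessian in the logits. With several classes, each logit vector is expressed in an orthonormal basis of the vectors with zero sum, and $J$ is the Jacobian of these coordinates. As $\Lambda\succ0$, both training problems are weighted least-squares problems and have minimizers. We define $\varepsilon$ by the last expression in \eqref{eq:gap}, and $F$ by Definition~\ref{def:white} with $\vect(\nabla)=J^\top\gamma$. The next statement contains \cite[Proposition E.7]{zp} and its multi-class analogue.

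\begin{proposition}
Suppose that Assumption~\ref{as:kfac} holds with $J\neq0$, and that $J^\top\Lambda J=S\otimes O$ with $O$ symmetric positive semidefinite. Then $\Phi=D_T^{-1/2}U_T^\top OU_TD_T^{-1/2}$ is positive definite. With $G=\Phi^{-1}F$, every $(A_0,B_0)$ satisfies
\[
\varepsilon(A_0,B_0)=\big\|\Phi^{-1/2}(I-\Pi_{\Phi^{1/2}b})\,\Phi^{1/2}G\,(I-\Pi_a)\big\|_F\ \ge\ \Big(\sum_{i>2r}s_i^2(G)\Big)^{1/2}.
\]
\end{proposition}

\begin{proof}
Both $S\otimes T$ and $S\otimes O$ have kernel $\ker J$. Applying them to $x\otimes y$ with $Sx\ne0$ shows that $\ker O=\ker T$. Hence $\Phi\succ0$ and $O=\tau^\top\Phi\tau$.

The gradient of $\mathcal L$ at $M$ is now $\nabla+OMS$. In the proof of Proposition~\ref{prop:normal} we therefore get $G=-\tau\Delta W^\star\sigma^\top$ and $g=\tau^\top\Phi E\sigma$, and so
\[
\varepsilon(A_0,B_0)=\|E\|_F,\qquad E=G+bK+Na^\top,\qquad b^\top\Phi E=0,\qquad Ea=0 .
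\]
The identity is \eqref{eq:sandwich} with $(\Phi^{1/2}E,\Phi^{1/2}G,\Phi^{1/2}b)$ in place of $(E,F,b)$. The count of equations used only \eqref{eq:form}, so it gives the bound with $G$ in place of $F$.
\end{proof}

\end{document}
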